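\documentclass[10pt]{amsart}

\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title[Worst-case performance of barrier strategies]{On the Worst-Case Performance of Barrier Strategies in the Dual Model with Surplus-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60J76, 91G05}

\begin{document}

\begin{abstract}
We study the dividend problem in the dual risk model with discount rate $q>0$. Gains arrive at Poisson rate $\lambda$ and have a density and a finite mean. The cost rate $p$ is a positive $C^1$ function of the surplus. Marciniak and Palmowski showed that a barrier strategy is optimal when $p'>-q$. We determine how much a barrier can lose without this condition.

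For each $\lambda$, $q$ and gain law we find the exact supremum, over cost functions and initial capitals, of the ratio of the optimal value to the value of the best barrier. It lies between $2$ and $3+\sqrt{\pi\lambda/q}$, and it is unchanged if any fixed number of bands is allowed. Its supremum over gain laws is asymptotic to $\sqrt{\pi\lambda/q}$ as $\lambda/q\to\infty$. Under the restriction $p'\geq-\kappa q$, the worst ratio over costs, capitals and gain laws equals $1$ for $\kappa\leq1$, while for every fixed $\kappa>1$ it is asymptotic to $\frac{\kappa-1}{2\kappa}\log(\lambda/q)/\log\log(\lambda/q)$.

\vspace{3mm}

\noindent {\sc Keywords.} Dividends $\star$ dual model $\star$ barrier strategy $\star$ band strategy $\star$ sharp inequality $\star$ occupation measure $\star$ homogenization
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In the dividend problem of De Finetti \cite{Finetti}, a company chooses its payments so as to maximize their expected present value before ruin. The simplest rule is a barrier strategy, which pays out whatever exceeds a fixed level. For diffusions, Shreve et al. \cite{SLG} studied the optimality of this rule under the condition that the slope of the drift is at most the discount rate. For the Cram\'er--Lundberg model, Azcue and Muler \cite{AM} gave an example in which a strategy with several bands beats every barrier. Further failures of barrier strategies were found by Junca et al. \cite{JMP} for state-dependent rewards and by Miao \cite{Miao} in renewal models.

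The dual model describes a company with running costs and occasional gains. For a constant cost rate, Avanzi et al. \cite{AGS} computed the best barrier. Bayraktar et al. \cite{BKY} proved that a barrier is optimal for spectrally positive L\'evy processes, and Fahim and Zhu \cite{FZ} derived asymptotics of the value function. Moreno-Franco et al. \cite{MPS} recently showed that a concave terminal payoff can make an additional liquidation threshold necessary. Zhu \cite{Zhu} studied ruin under a surplus-dependent cost rate.

The work closest to ours is that of Marciniak and Palmowski \cite{MP}, who treated the dividend problem with a surplus-dependent cost rate $p$. They proved that a barrier is optimal if $p'>-q$, where $q$ is the discount rate. They also conjectured that this conclusion can fail for other costs \cite[Theorem 9 and Remark 10]{MP}. One might still hope that the best barrier always earns a fixed fraction of the optimum, at least when their condition is only slightly violated.

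In this paper we show that it does not, and we find the size of the loss. Let $v(x)$ be the optimal value, let $B(x)$ be the value of the best barrier for the initial capital $x$, and let $\lambda$ be the intensity of the gains. As $\Lambda:=\lambda/q\to\infty$, the supremum of $v(x)/B(x)$ over initial capitals, gain laws and positive $C^1$ costs behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c}
\hline
restriction on the cost & worst ratio\\ \hline
$p'\geq -q$ & $=1$ \ (essentially \cite{MP})\\
$p'\geq-\kappa q$, with $\kappa>1$ fixed & $\sim\frac{\kappa-1}{2\kappa}\,\frac{\log\Lambda}{\log\log\Lambda}$\\
none & $\sim\sqrt{\pi\Lambda}$\\ \hline
\end{tabular}
\end{center}
In the last case we obtain the best constant exactly, for every $\lambda$, $q$ and gain law. The second line shows that the slope $-q$ cannot be lowered at all, even if optimality is weakened to optimality up to a constant factor.

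The earlier quantitative results known to us concern other models. Cohen and Young \cite{CY} proved that a barrier is asymptotically optimal in the diffusion scaling of the Cram\'er--Lundberg model. Eisenberg and Kr\"uhner \cite{EK} estimated the loss of barrier strategies in a Brownian model with exponential utility. We know of no earlier worst-case bound for the model of \cite{MP}.

Our upper bounds rest on one inequality, Theorem \ref{T:occ}, which controls the occupation measure of an arbitrary strategy by $B(x)$ and does not involve $p$. Several other ingredients are borrowed. Describing a singular control by measures is the linear programming approach; see Taksar \cite{Taksar}. Our treatment of oscillating costs is a simple case of the perturbed test function method of Evans \cite{Evans}. We compute a ruin transform by the method of Harrison \cite{Harrison}. The gain law in Example 2 imitates the equal-revenue distribution of pricing theory; see, for example, \cite{HN}.

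Section \ref{sec:model} sets up the model, and Section \ref{sec:occ} proves the occupation inequality. The main results are stated in Section \ref{sec:main}. Section \ref{sec:ex} describes the extremal examples, and Section \ref{sec:proofs} contains the remaining proofs.

\section{The Dual Model}\label{sec:model}

Let $N$ be a Poisson process with intensity $\lambda>0$ and jump times $\sigma_1,\sigma_2,\dots$. The gains $C,C_1,C_2,\dots$ are positive, i.i.d. and independent of $N$. Throughout, their law $F$ has a density and a finite mean $m$, and we write $\bar F=1-F$. A \emph{cost function} is a $C^1$ function $p:[0,\infty)\to(0,\infty)$. The discount rate is $q>0$.

A \emph{strategy} is an adapted, nondecreasing c\`adl\`ag process $L$ with $L_{0-}=0$, for which the surplus
\[
X_t=x-\int_0^tp(X_s)\,ds+\sum_{i=1}^{N(t)}C_i-L_t
\]
stays nonnegative up to and including the ruin time $\sigma:=\inf\{t\geq0:X_t=0\}$. All processes are stopped at ruin. The surplus without dividends is denoted by $R$. Comparison of differential equations between gains gives $X\leq R$. We put
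\[
v_L(x):=\E_x\int_{[0,\sigma]}e^{-qt}\,dL_t,\qquad v(x):=\sup_Lv_L(x).
\]
Our upper bounds need no net profit condition. In our examples, $p$ is a constant smaller than $\lambda m$ near zero and near infinity.

A strategy with $k$ \emph{bands} is given by levels $0\leq b_1<a_1<\dots<b_k<a_k=\infty$. Whenever the surplus is in $(b_i,a_i]$ it is reduced at once to $b_i$, and nothing else is paid. For $k=1$ and $b_1=\beta$ this is the barrier strategy at $\beta$, whose value is denoted by $v_\beta$. Let $B_k(x)$ be the supremum of $v_L(x)$ over strategies with at most $k$ bands, and let
\[
B(x):=B_1(x)=\sup_{\beta\geq0}v_\beta(x)\geq v_0(x)=x .
\]
We also write
\[
\Lambda:=\lambda/q,\qquad M:=\lambda m/q,\qquad \mu(y):=\lambda m-p(y),\qquad \phi(y):=\mu(y)-qy .
\]

A strategy and an initial capital determine two measures on $(0,\infty)$:
\begin{align*}
U(dy)&:=\E_x\int_0^\sigma e^{-qt}\I_{\{X_t\in dy\}}\,dt,\\
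D(dy)&:=\E_x\int_0^\sigma e^{-qt}\I_{\{X_t\in dy\}}\,dL^c_t+\E_x\sum_{t\leq\sigma}e^{-qt}\I_{\{X_t<y\leq X_t+\Delta L_t\}}\,dy,
\end{align*}
where $L^c$ is the continuous part of $L$. The occupation measure $U$ has mass at most $1/q$. The measure $D$ records the levels from which dividends are taken, and its mass is $v_L(x)$. Between gains $X$ decreases strictly and $-dX=p(X)\,dt+dL$, so both measures are absolutely continuous.

Let $\cA\Phi(y):=-p(y)\Phi'(y)+\lambda\E[\Phi(y+C)-\Phi(y)]$. A change of variables between gains and the compensation formula at gains give Dynkin's formula: for Lipschitz $\Phi$,
\begin{equation}\label{dynkin}
\int\Phi'\,dD+\Phi(0)\,\E_xe^{-q\sigma}=\Phi(x)+\int(\cA-q)\Phi\,dU .
\end{equation}
All terms are finite. Indeed, for $\Phi(y)=y$ monotone convergence gives $v_L(x)+\int(p(y)+qy)\,U(dy)\leq x+M$, and $\E_xe^{-qt}X_t\to0$. If $\Phi$ has in addition an upward jump at one point, then \eqref{dynkin} holds with $\leq$, because between gains that point is crossed only downwards.

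For $\beta\geq0$ define
\[
J_\beta(y):=\begin{cases}\lambda\,\E(y+C-\beta)^+,& y\leq\beta,\\ q\beta,& y>\beta.\end{cases}
\]
A direct computation gives
\begin{equation}\label{genmin}
(\cA-q)(\,\cdot\wedge\beta)=\phi\,\I_{(0,\beta]}-J_\beta\quad\text{a.e.}
\end{equation}
Taking $\Phi(y)=y$ and $\Phi(y)=y\wedge\beta$ in \eqref{dynkin}, we obtain
\begin{align}
v_L(x)&=x+\int\phi\,dU,\label{value}\\
D(0,\beta]+\int J_\beta\,dU&=x\wedge\beta+\int_{(0,\beta]}\phi\,dU.\label{balance}
\end{align}

\section{An Occupation Inequality}\label{sec:occ}

Let $\tau_\beta:=\inf\{t\geq0:R_t>\beta\}$, which is infinite if ruin comes first. Put
\[
h_\beta(x):=\E_xe^{-q\tau_\beta},\qquad S_\beta(x):=\E_x\big[e^{-q\tau_\beta}R_{\tau_\beta};\,\tau_\beta<\infty\big].
\]
By the strong Markov property,
\begin{equation}\label{renewal}
v_\beta(x)=S_\beta(x)+h_\beta(x)\big(v_\beta(\beta)-\beta\big).
\end{equation}
Conditioning on the first gain shows that each $f\in\{h_\beta,S_\beta,v_\beta\}$ satisfies
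\[
f(y)=\int_0^y\frac{\lambda}{p(z)}\exp\Big(-\int_z^y\frac{\lambda+q}{p(u)}\,du\Big)\,\E f(z+C)\,dz,\qquad 0\leq y\leq\beta .
\]
Hence $f$ is Lipschitz on $[0,\beta]$, and $(\cA-q)f=0$ a.e. there. The functions $h_\beta$ and $v_\beta$ are nondecreasing, since two surplus processes driven by the same gains stay ordered, with or without the barrier.

We first show that liquidation at a passage time never beats the best barrier.

\begin{lemma}\label{L:liq}
For all $a,x\geq0$ we have $a\,h_a(x)\leq S_a(x)\leq B(x)$.
\end{lemma}

\begin{proof}
The first inequality is clear. Let $\beta:=\max\{y\in[0,a]:S_a(y)\geq y\}$; the set is closed and contains $0$. Then $S_a(y)\leq y$ for all $y>\beta$, with equality for $y>a$. Since $\tau_\beta\leq\tau_a$, for every $y$ we have
\[
S_a(y)=\E_y\big[e^{-q\tau_\beta}S_a(R_{\tau_\beta});\,\tau_\beta<\infty\big]\leq S_\beta(y).
\]
In particular $S_\beta(\beta)\geq\beta$. As $h_\beta(\beta)<1$, equation \eqref{renewal} at the point $\beta$ gives $v_\beta(\beta)\geq\beta$. Using \eqref{renewal} again, $S_a(x)\leq S_\beta(x)\leq v_\beta(x)$.
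\end{proof}

\begin{theorem}\label{T:occ}
For every cost function, every strategy and all $x,\beta\geq0$,
\begin{equation}\label{occ}
(x-\beta)^++\int J_\beta\,dU\leq B(x).
\end{equation}
\end{theorem}

\begin{proof}
Put $c:=\max\{\beta,v_\beta(\beta)\}$ and $f:=v_\beta+(c-v_\beta(\beta))h_\beta$. By \eqref{renewal}, $f$ is either $v_\beta$ or $S_\beta$, so $f\leq B$ by Lemma \ref{L:liq}.

Let $\Phi(y):=f(y)-(y-\beta)^+$. This function is nondecreasing and Lipschitz on $[0,\beta]$, with $\Phi(0)=0$ and $\Phi(\beta)\leq c$, and it equals $c$ on $(\beta,\infty)$. Below $\beta$ we have $(\cA-q)\Phi=-J_\beta$ a.e. Above $\beta$ we have $(\cA-q)\Phi=-qc\leq-J_\beta$. The inequality form of \eqref{dynkin} now yields $\int J_\beta\,dU\leq\Phi(x)$.
\end{proof}

\begin{corollary}\label{C:bands}
For every $k\geq1$ we have $B_k\leq kB$.
\end{corollary}

\begin{proof}
Consider a band strategy. Each excursion of the surplus above $b_i$ contains at most one payment ending at $b_i$. That payment is no larger than the overshoot with which the excursion began. By the compensation formula, these payments have total value at most $(x-b_i)^++\int J_{b_i}\,dU\leq B(x)$. Sum over $i$.
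\end{proof}

\section{Worst-Case Ratios}\label{sec:main}

\subsection{Arbitrary cost functions}
For $b\in[0,M)$ let $g_b$ solve the Volterra equation
\begin{equation}\label{volterra}
(\lambda m-qy)\,g_b(y)=q+\lambda\int_y^b\bar F(z-y)\,g_b(z)\,dz,\qquad 0\leq y\leq b .
\end{equation}
The Neumann series shows that $g_b(y)$ is positive, jointly continuous, and nondecreasing in $b$. Hence exactly one $b\in(0,M)$ satisfies
\begin{equation}\label{bdef}
b+\int_0^by\,g_b(y)\,dy=M .
\end{equation}
From now on $b$ denotes this root and $g:=g_b$. Define
\[
K=K(\lambda,q,F):=1+\int_0^bg(y)\,dy .
\]

\begin{theorem}\label{T:exact}
Fix $\lambda$, $q$ and $F$.
\begin{itemize}
\item[(i)] For every cost function and every $x\geq0$ we have $v(x)\leq K\,B(x)$.
\item[(ii)] For every $k\geq1$ and $\varepsilon>0$ there are a $C^\infty$ cost function and an $x>0$ such that $v(x)>(K-\varepsilon)B_k(x)$.
\end{itemize}
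Consequently $\sup_{p,x}v(x)/B_k(x)=K$ for every $k\geq1$.
\end{theorem}

The size of $K$ is governed by the present value $Y$ of all gains, whose mean is $M$. Put
\[
Y:=\sum_{i\geq1}e^{-q\sigma_i}C_i,\qquad H:=\frac{M}{\E[M-Y\mid Y<M]}\geq1 .
\]

\begin{theorem}\label{T:size}
\begin{itemize}
\item[(i)] $H-\log H\leq K\leq H+1$.
\item[(ii)] $2\leq K\leq3+\sqrt{\pi\Lambda}$.
\item[(iii)] If $F$ is fixed and $\E C^2<\infty$, then $K\sim m\sqrt{\pi\Lambda/\E C^2}$ as $\Lambda\to\infty$. Moreover, $\sup_FK\sim\sqrt{\pi\Lambda}$.
\end{itemize}
\end{theorem}

\subsection{Costs with slope bounded below}
For $\kappa\geq0$, let $\rho_\kappa(\Lambda)$ be the supremum of $v(x)/B(x)$ over all $x>0$ and all models $(\lambda,q,F,p)$ such that $\lambda/q=\Lambda$ and $p'\geq-\kappa q$ on $[0,\infty)$.

\begin{theorem}\label{T:slope}
If $\kappa\leq1$, then $\rho_\kappa\equiv1$. If $\kappa>1$, then
\[
\rho_\kappa(\Lambda)\sim\frac{\kappa-1}{2\kappa}\,\frac{\log\Lambda}{\log\log\Lambda}\qquad\text{as }\Lambda\to\infty .
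\]
The lower bound is attained by models in which $p$ is $C^\infty$, $|p'|\leq\kappa q$, $\sup p<\lambda m$ and $\sup p/\inf p\to1$.
\end{theorem}

\begin{remark}\rm
The case $\kappa\leq1$ is essentially the result of \cite{MP}; we include a short proof. The slope condition in \cite[Theorem 9]{MP} is stated only below the barrier, but the verification step there also uses it above the barrier. We therefore impose it on the whole half-line.
\end{remark}

\begin{remark}\rm
The examples behind Theorems \ref{T:exact} and \ref{T:slope} satisfy the hypotheses of the existence result \cite[Theorem 8]{MP}, so they exhibit the failure conjectured in \cite[Remark 10]{MP}. By Corollary \ref{C:bands}, in the examples for Theorem \ref{T:slope} every strategy with $o(\log\Lambda/\log\log\Lambda)$ bands earns a vanishing fraction of the optimum. Their gain law depends on $\Lambda$. We make no claim that the same growth occurs for a fixed gain law.
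\end{remark}

\section{Examples}\label{sec:ex}

\textit{Example 1.} These costs prove Theorem \ref{T:exact}(ii). Let
\[
p_*(y):=\lambda m-q(y\wedge b)>0 .
\]
On $[0,b]$ this function has exactly the critical slope $-q$. Cut $[0,b]$ into $n$ cells of equal length. Choose a positive $C^\infty$ function $p_n$ that equals $p_*(b)$ near the endpoints of the cells and on $[b,\infty)$, and that has the following properties on each cell $I$:
\begin{itemize}
\item $\int_I1/p_n=\int_I1/p_*$;
\item all but a fraction at most $1/n$ of $\int_I1/p_n$ comes from one interval $(c,c']$, in the interior of $I$, on which $p_n\leq1/n$.
\end{itemize}
Thus $1/p_n$ has one tall, narrow peak in each cell. Let $E_n$ be the union of the $n$ intervals $(c,c']$.

A strategy with few bands feels only the local harmonic mean $p_*$ of the cost. For that cost, \eqref{value} shows that nothing beats immediate liquidation. A strategy with $n+1$ bands can skip every expensive stretch, and so collect as dividends almost all the money that would otherwise be spent.

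\medskip
\textit{Example 2.} These models give the lower bound in Theorem \ref{T:slope}. Fix $\kappa>1$, take $q=1$, and let $\lambda=\Lambda$ be large. Put
\[
\gamma:=\log\Lambda,\qquad r:=\gamma^{\kappa/(\kappa-1)},\qquad a_i:=r^{\kappa+2}(8r)^{i-1},\qquad\beta_i:=(r+1)a_i .
\]
Let $n$ be the largest integer with $a_{n+2}\leq\sqrt\Lambda$. Then
\begin{equation}\label{nsize}
n\sim\frac{\kappa-1}{2\kappa}\,\frac{\log\Lambda}{\log\log\Lambda}.
\end{equation}
For $1\leq i\leq n$, large gains of type $i$ are uniform on $[2a_i,2a_i+1]$ and arrive at rate $\lambda_i:=1/(2na_i)$. Small gains are uniform on $[0,2\Lambda^{-1/2}]$ and arrive at the remaining rate $\lambda_0:=\Lambda-\sum_{i=1}^n\lambda_i$. Consider the sum of tents
\[
\Psi(y):=\kappa\sum_{i=1}^n\big(ra_i-|y-\beta_i|\big)^+ .
\]
The $i$th tent is supported in $[a_i,a_{i+1}/2]$. Mollifying $(\Psi-\frac12)^+$ gives a $C^\infty$ function $\mu_0$ with $|\mu_0'|\leq\kappa$ and $(\Psi-1)^+\leq\mu_0\leq\Psi$. The cost function is
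\[
p:=\lambda_0\Lambda^{-1/2}-\mu_0 .
\]
Since $\max\Psi=\kappa ra_n=o(\sqrt\Lambda)$, it is positive and $\sup p/\inf p\to1$. The large gains have total mean rate between $1$ and $2$, so
\begin{equation}\label{mutent}
\max\{1,\Psi\}\leq\mu\leq\Psi+2 .
\end{equation}
A gain of type $i$ lands at the foot of the $i$th tent and should be left to grow until it reaches $\beta_i$. Each type then contributes about the same amount, but a single barrier can exploit only one of them.

\medskip
\textit{Example 3.} Let the gains be exponential. Then $Y/m$ has the gamma law with shape $\Lambda$ and scale $1$, and
\[
H=\Lambda^{1-\Lambda}e^{\Lambda}\int_0^\Lambda t^{\Lambda-1}e^{-t}\,dt,\qquad K\sim\sqrt{\pi\Lambda/2}.
\]
Tables 1 and 3 of \cite{MP} use $\lambda=q$. In that case $H=e-1$, so $2\leq K\leq e$. Whatever the cost function, the best barrier then earns at least a fraction $1/e$ of the optimum, and no fraction above $1/2$ can be guaranteed.

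\section{Appendix}\label{sec:proofs}

\subsection{Proof of Theorem \ref{T:exact}}
(i) We claim that
\begin{equation}\label{mix}
\int_0^bg(\beta)J_\beta(y)\,d\beta=p_*(y)\qquad\text{for all }y\geq0 .
\end{equation}
For $y\geq b$ this is \eqref{bdef}. For $y\leq b$ the left side equals
\[
q\int_0^y\beta g(\beta)\,d\beta+\lambda\int_y^b\E(y+C-\beta)^+g(\beta)\,d\beta .
\]
Its derivative is $(qy-\lambda m)g(y)+\lambda\int_y^b\bar F(\beta-y)g(\beta)\,d\beta$, which equals $-q$ by \eqref{volterra}. This proves \eqref{mix}.

Every cost function satisfies $\phi\leq p_*$. By \eqref{value}, \eqref{mix} and Theorem \ref{T:occ},
\[
v_L(x)\leq x+\int_0^bg(\beta)\int J_\beta\,dU\,d\beta\leq x+(K-1)B(x)\leq KB(x).
\]

(ii) Let $\cA_*$ be the operator $\cA$ with $p(y)$ replaced by $\lambda m-qy$, for which $\phi\equiv0$. Put
\[
W(y):=\int_0^bg(\beta)(y\wedge\beta)\,d\beta .
\]
This function is $C^1$ and is constant on $[b,\infty)$. By \eqref{genmin} and \eqref{mix},
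\begin{equation}\label{Weq}
(\cA_*-q)W=-p_*,\qquad W(0)=0,\qquad W'(0)=K-1 .
\end{equation}

Take $p=p_n$ from Example 1. In this proof the constants in $O(\cdot)$ depend only on $\lambda$, $q$ and $F$. With $T(y):=\int_0^y1/p_*$, define
\[
\psi(y):=T^{-1}\Big(\int_0^y\frac{dz}{p_n(z)}\Big),\qquad
\chi(y):=T^{-1}\Big(\int_0^y\frac{\I_{E_n}(z)}{p_n(z)}\,dz\Big).
\]
The increasing function $\psi$ fixes the endpoints of the cells and all points of $[b,\infty)$. Also, $T^{-1}$ is Lipschitz. Hence
\[
|\psi(y)-y|\leq b/n,\qquad \chi(y)\leq b,\qquad \chi(y)=y\wedge b+O(1/n).
\]
Moreover, $p_n\psi'=p_*(\psi)$ and $p_n\chi'=p_*(\chi)\I_{E_n}$.

We first bound $B_k$. Since $p_*(z)+qz\geq\lambda m$ for all $z$,
\[
(\cA-q)\psi(y)=-p_*(\psi(y))-q\psi(y)+\lambda\E[\psi(y+C)-\psi(y)]\leq2\lambda b/n .
\]
By \eqref{dynkin}, every strategy satisfies $\int\psi'\,dD\leq x+O(1/n)$. A strategy with at most $k$ bands makes at most $k$ payments from one gain to the next. The expected discounted number of its payments is thus at most $k(1+\Lambda)$. Each payment exceeds the corresponding drop of $\psi(X)$ by at most $2b/n$. Therefore
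\begin{equation}\label{few}
B_k(x)\leq x+O(k/n).
\end{equation}

Next let $L$ be the band strategy that retains the surplus exactly on $E_n$. Its measure $U$ is carried by $E_n$, and $\chi'=0$ holds $D$-a.e. For $y\in E_n$, both $W(\chi(y+C))$ and $W(\chi(y)+C)$ equal $W(y+C)+O(1/n)$. Thus
\[
(\cA-q)(W\circ\chi)(y)=\big((\cA_*-q)W\big)(\chi(y))+O(1/n)=-p_*(y)+O(1/n),\qquad y\in E_n .
\]
Formula \eqref{dynkin} gives $\int p_*\,dU=W(x)+O(1/n)$. On $E_n$ we have $\phi=p_*-p_n\geq p_*-1/n$, so \eqref{value} yields
\begin{equation}\label{many}
v(x)\geq x+W(x)-O(1/n).
\end{equation}
By \eqref{Weq} we can fix $x>0$ with $x+W(x)>(K-\varepsilon)x$. For large $n$, the claim follows from \eqref{few} and \eqref{many}.
\qed

\subsection{Proof of Theorem \ref{T:size}}
(i) Let $R^*$ be the process with generator $\cA_*$ started at $x>0$. Let $\sigma$ be its hitting time of $0$, and let $U^*$ be its discounted occupation measure up to $\sigma$. Explicitly, $e^{-qt}R^*_t=x+Z_t$, where
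\[
Z_t:=\sum_{\sigma_i\leq t}e^{-q\sigma_i}C_i-M(1-e^{-qt})
\]
is a martingale with limit $Z:=Y-M$.

We argue as in \cite{Harrison}. On $\{\sigma=\infty\}$ we have $x+Z\geq0$. On $\{\sigma<\infty\}$ we have $x+Z=e^{-q\sigma}Z'$, where $Z'$ is a copy of $Z$ independent of $\sigma$. Hence $\E(x+Z)^-=\E_xe^{-q\sigma}\,\E Z^-$, and
\[
\lambda m\,U^*(0,\infty)=M\big(1-\E_xe^{-q\sigma}\big)=M\,\frac{\E(x\wedge Z^-)}{\E Z^-}.
\]
This quantity is at most $Hx$, and it is asymptotic to $Hx$ as $x\downarrow0$. Dynkin's formula for $R^*$ and \eqref{Weq} give
\[
W(x)=\int p_*\,dU^*=\lambda m\,U^*(0,\infty)-\int_0^bq\,U^*(\beta,\infty)\,d\beta .
\]
Optional stopping of the nonnegative martingale $x+Z_{t\wedge\sigma}$, at the first passage of $R^*$ above $\beta$, gives $qU^*(\beta,\infty)\leq x/\beta$. The last integral therefore lies between $0$ and
\[
x\int_0^M\min\{H/M,1/\beta\}\,d\beta=x(1+\log H).
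\]
Dividing by $x$ and letting $x\downarrow0$, we get $H-1-\log H\leq K-1\leq H$.

(ii) Since $J_\beta(0)\leq\lambda m$, identity \eqref{mix} at $y=0$ gives $K\geq2$. For the upper bound, choose units of time and money so that $q=m=1$ and $\lambda=\Lambda$. Put
\[
\tilde g(\beta):=2\exp\big(-((\beta-1)^+)^2/\Lambda\big),\qquad\beta\geq0.
\]
This function is nonincreasing, and $\E(C-s)^+\geq(1-s)^+$. Hence for all $y\geq0$,
\[
\int_0^\infty\tilde g(\beta)J_\beta(y)\,d\beta\geq\int_0^y2\beta e^{-\beta^2/\Lambda}\,d\beta+\frac\Lambda2\,\tilde g(y+1)=\Lambda\geq\phi(y).
\]
By \eqref{value} and Theorem \ref{T:occ}, $v\leq(1+\int\tilde g)B=(3+\sqrt{\pi\Lambda})B$ for every cost function. Theorem \ref{T:exact}(ii) turns this into the bound on $K$.

(iii) The variable $Z$ is distributed as the value at time $\Lambda$ of a centred L\'evy process that depends only on $F$, and $\E Z^2=\Lambda\,\E C^2/2$. The central limit theorem and uniform integrability give
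\[
\p(Z<0)\to\tfrac12,\qquad \E Z^-\sim\sqrt{\Lambda\,\E C^2/(4\pi)}.
\]
Thus $H\sim m\sqrt{\pi\Lambda/\E C^2}$, and (i) gives the first claim. The ratio $\E C^2/m^2$ can be arbitrarily close to $1$, so the second claim follows from the first and (ii).
\qed

\subsection{Additional facts}
The proof of Theorem \ref{T:slope} uses three lemmas. The first says that a barrier collects the nonincreasing part of $\phi$.

\begin{lemma}\label{L:mono}
Let $\phi_0(y):=(\min_{[0,y]}\phi)^+$. Every strategy satisfies $x+\int\phi_0\,dU\leq B(x)$.
\end{lemma}

\begin{proof}
Let $\hat y\leq M$ be the first zero of $\phi_0$. We may assume that $\hat y>0$, and then $\phi_0\leq\phi$ on $[0,\hat y]$. For $\beta\in[0,\hat y]$, the Volterra equation
\[
p(y)u_\beta(y)=\phi_0(y)-\phi_0(\beta)+\int_y^\beta\big(q+\lambda\bar F(z-y)\big)u_\beta(z)\,dz,\qquad0\leq y\leq\beta,
\]
has a nonnegative solution that depends continuously on $\beta$. By the intermediate value theorem, some $\beta\in[0,\hat y]$ satisfies $q\int_0^\beta u_\beta=\phi_0(\beta)$.

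For this $\beta$, the nondecreasing function $\Phi(y):=\int_0^{y\wedge\beta}u_\beta$ satisfies
\[
(\cA-q)\Phi(y)=-\phi_0(y\wedge\beta)\leq-\phi_0(y).
\]
By \eqref{dynkin}, $\int\phi_0\,dU\leq\Phi(x)$ for every strategy, with equality for the barrier at $\beta$. That equality and \eqref{value} give $x+\Phi(x)\leq v_\beta(x)$.
\end{proof}

From now on the constants in $O(\cdot)$ depend only on $\kappa$. In the next two lemmas we assume that $\kappa>1$ and
\begin{equation}\label{normal}
q=1,\qquad\mu'\leq\kappa,\qquad\mu(1)\leq\kappa+1,\qquad\lambda\,\E[C^2\wedge C]\leq4 .
\end{equation}
Then $\mu(y)\leq\kappa y+1$ for $y\geq1$. If $0\leq\Phi'\leq c$ and $\Phi(y)-cy^2/2$ is concave, then $\Phi(y+z)-\Phi(y)-z\Phi'(y)\leq c(z^2\wedge z)$ for $z\geq0$. Therefore
\begin{equation}\label{noise}
\cA\Phi\leq\mu\Phi'+4c\quad\text{a.e.}
\end{equation}

The second lemma compares a barrier strategy with a deterministic path.

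\begin{lemma}\label{L:track}
Assume \eqref{normal} and let $d\geq1$. Let $\xi:[0,s]\to[1,\infty)$ be nondecreasing and $C^1$, with $\dot\xi\leq\mu(\xi)+d$. Suppose that $\beta:=\xi(s)$ satisfies $\mu(\beta)\geq0$. Then for every $T\geq s$,
\[
v_\beta(\xi(0))\geq(e^{-s}-e^{-T})\mu(\beta)-O\big(d\,e^{(\kappa+1)T}\big).
\]
\end{lemma}

\begin{proof}
Put $\xi(t):=\beta$ for $t>s$. Let $X$ start at $\xi(0)$ and be controlled by the barrier at $\beta$, with $X=0$ after ruin. Write $\delta_t:=\xi(t)-X_t$ and $\tilde\mu:=\mu\,\I_{(0,\infty)}$. By \eqref{normal},
\begin{equation}\label{onesided}
\mu(z)-\tilde\mu(y)\leq(\kappa+1)(z-y)\qquad\text{for }z\geq1,\ 0\leq y\leq z .
\end{equation}

The function $\Theta(z):=\sqrt{1+(z^+)^2}$ is constant on $(-\infty,0]$. It satisfies $0\leq\Theta'\leq1$, $0\leq\Theta''\leq1$ and $z\Theta'(z)\leq\Theta(z)$. Dividends do not change $\Theta(\delta_t)$, because $\xi\leq\beta$. The drift of $\Theta(\delta_t)$ is therefore
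\[
\Theta'(\delta_t)\big(\dot\xi(t)-\tilde\mu(X_t)\big)+\lambda\I_{\{X_t>0\}}\int\big[\Theta(\delta_t-z)-\Theta(\delta_t)+z\Theta'(\delta_t)\big]F(dz).
\]
By \eqref{normal} and \eqref{onesided}, this is at most $(\kappa+1)\Theta(\delta_t)+d+4$. Gronwall's inequality gives $\E\delta_t^+=O(d\,e^{(\kappa+1)t})$.

For $t\geq s$ we have $\delta_t=\beta-X_t\geq0$, and $dL_t=\tilde\mu(X_t)\,dt+d\delta_t$ up to a martingale. Integration by parts gives $\int_{(s,T]}e^{-t}\,d\delta_t\geq-\delta_s$. By \eqref{onesided},
\[
\E\int_{(s,T]}e^{-t}\,dL_t\geq(e^{-s}-e^{-T})\mu(\beta)-(\kappa+2)\sup_{s\leq t\leq T}\E\delta_t .
\]
The lemma follows.
\end{proof}

The third lemma bounds the dividends that can be taken from one window of high levels.

\begin{lemma}\label{L:window}
Assume \eqref{normal}. Let $r$ be large enough in terms of $\kappa$, and let $a\geq r^{4\kappa+9}$. Put $\eta:=ar^{-2\kappa-3}$ and $a':=a-\eta$. Let $V(y)$ be the supremum of $D(a,ra]$ over all strategies with initial capital $y$. Then $V$ is nondecreasing, and
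\begin{align}
V(y)&=O\big(\min\{ra,\;r^{1-1/\kappa}y\}\big)\qquad\text{for }y\geq a,\label{crude}\\
V(a)&\leq\max\Big\{a',\ \sup_{\beta\geq a'}v_\beta(a')\Big\}+O(a/r).\label{fine}
\end{align}
\end{lemma}

\begin{proof}
Monotonicity holds because extra capital can be paid out at once.

Fix a nondecreasing $C^2$ function $\omega$ that vanishes on $[0,1]$ and equals $(y+1)^{1/\kappa}$ for $y\geq2$. On $[2,\infty)$ we have $\mu\omega'\leq\omega$. By \eqref{noise}, the function $\Phi(y):=\omega(y\wedge ra)$ satisfies $(\cA-1)\Phi\leq O(1)$. Formula \eqref{dynkin} gives $\omega'(ra)V(y)\leq\omega(y\wedge ra)+O(1)$, and \eqref{crude} follows.

For \eqref{fine} we regularize the drift. On $[a',ra]$ put
\[
\bar\mu(y):=\kappa\eta+\frac1\eta\int_{y-\eta}^y\mu^+(z)\,dz .
\]
Let $P:=2\kappa ra$ and $G:=P/\eta=2\kappa r^{2\kappa+4}$. Since $(\mu^+)'\leq\kappa$,
\begin{equation}\label{mubar}
\max\{\mu(y),\eta\}\leq\bar\mu(y)\leq\mu^+(y-\eta)+2\kappa\eta\leq P,\qquad-G\leq\bar\mu'(y)\leq\kappa .
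\end{equation}
Define
\[
Q:=\max_{a\leq y\leq ra}\ \bar\mu(y)\exp\Big(-\int_a^y\frac{dz}{\bar\mu(z)}\Big),
\]
and let $y_*$ attain the maximum. Now let $\Phi$ solve
\[
\Phi'(y)=\min\Big\{1,\frac{y-a'}\eta\Big\}\,\frac{\Phi(y)\wedge P}{\bar\mu(y)}\quad\text{on }[a',ra],\qquad\Phi(a)=Q,
\]
and extend it by constants to $[0,\infty)$. Then $\Phi>0$ and $\mu\Phi'\leq\Phi$. On $[a,ra]$ we have
\[
\Phi(y)\wedge P=\Big(Q\exp\int_a^y\frac{dz}{\bar\mu(z)}\Big)\wedge P\geq\bar\mu(y),
\]
so $\Phi'\geq1$ there. By \eqref{mubar}, $0\leq\Phi'\leq G$ and $\Phi''\leq(2G+G^2)/\eta\leq3G^2$. The only jump of $\Phi'$ is a downward one at $ra$. Hence \eqref{dynkin} and \eqref{noise} give
\[
V(a)\leq Q+12G^2=Q+O(a/r).
\]

If $Q\leq a'$ we are done, so suppose that $Q>a'\geq a/2$. Let $z(t)$ solve $\dot z=\bar\mu(z)$ with $z(0)=a$, and let $s$ be the time at which it reaches $y_*$. Then $Q=e^{-s}\bar\mu(y_*)$, so $e^s\leq4\kappa r\leq r^2$. Since $\bar\mu'\leq\kappa$, for $t\leq s$ we have
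\[
\bar\mu(z(t))\geq e^{-\kappa s}\bar\mu(y_*)\geq(4\kappa r)^{-\kappa}a/2>2\kappa\eta .
\]
By \eqref{mubar}, the path $\xi:=z-\eta$ therefore satisfies $\mu(\xi)>0$ and $\dot\xi\leq\mu(\xi)+2\kappa\eta$. Apply Lemma \ref{L:track} with $d=2\kappa\eta$, $e^T=r^2$ and $\beta=y_*-\eta\geq a'$. It gives
\[
v_\beta(a')\geq Q-2\kappa\eta-Pr^{-2}-O(\eta r^{2\kappa+2})=Q-O(a/r),
\]
which proves \eqref{fine}.
\end{proof}

\subsection{Proof of Theorem \ref{T:slope}: the upper bound}
If $\kappa\leq1$, then $\phi$ is nonincreasing and $\phi\leq\phi_0$. Thus $v=B$ by \eqref{value} and Lemma \ref{L:mono}.

Let $\kappa>1$. Fix a model and $x>0$, and write $B:=B(x)$.

\smallskip
\emph{Step 1: choice of units.} Let $U_0$ be the occupation measure of $R$. Choose the unit of time so that $q=1$. Then choose the unit of money so that $2B=U_0(0,\infty)$. These changes preserve $\Lambda$, $\kappa$ and $v(x)/B$. Note that $x\leq B\leq1/2$.

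We check that \eqref{normal} now holds. Theorem \ref{T:occ} with $\beta=1$ gives $U_0(1,\infty)\leq B$, so $U_0(0,1]\geq B$. For $y\leq1$,
\[
\int_0^2J_\beta(y)\,d\beta\geq\lambda\int_0^1\E(C-s)^+\,ds\geq\frac\lambda2\,\E[C^2\wedge C].
\]
Integrating \eqref{occ} over $\beta\in[0,2]$, we get $\lambda\E[C^2\wedge C]\leq4$. On $[0,1]$ we have $\phi\geq\mu(1)-\kappa$, while \eqref{balance} and \eqref{occ} give $\int_{(0,1]}\phi\,dU_0\leq B$. Hence $\mu(1)\leq\kappa+1$, and \eqref{normal} holds. By the Cauchy--Schwarz inequality we also have
\begin{equation}\label{Mbound}
M=\lambda\E[C;C>1]+\lambda\E[C;C\leq1]\leq4+2\sqrt\Lambda .
\end{equation}

Let $r$ be large and $\theta\in[1,2]$. Put
\[
\alpha_j:=r^{4\kappa+9+j},\qquad a_j:=\theta\alpha_j,\qquad n:=\Big\lceil\frac{\log(4+2\sqrt\Lambda)}{\log r}\Big\rceil .
\]
Then $a_n\geq M$ by \eqref{Mbound}. Fix a strategy. We split its dividends according to their level.

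\smallskip
\emph{Step 2: low and high levels.} We have $\phi(y)\leq\phi_0(y)+\kappa(1\vee y)$. Moreover, $U(0,\infty)\leq2B$ because $X\leq R$, and $U(\beta,\infty)\leq B/\beta$ by \eqref{occ}. So \eqref{balance} and Lemma \ref{L:mono} give
\[
D(0,a_0]\leq B+\kappa B(2+\log a_0)=O(B\log r).
\]
Subtracting \eqref{balance} from \eqref{value}, and using $\phi\leq0$ on $(M,\infty)$, we find
\[
D(M,\infty)\leq(x-M)^++\int J_M\,dU\leq B .
\]

\smallskip
\emph{Step 3: one window.} Let $0\leq j<n$. Use the notation of Lemma \ref{L:window} with $a=a_j$, and put $\tau:=\tau_{a'}$. Since $X\leq R$, no dividend is taken from $(a,ra]$ before $\tau$. Conditioning at $\tau$ gives
\[
D(a_j,a_{j+1}]\leq h_{a'}(x)V(a)+e_j,\qquad e_j:=\E_x\big[e^{-\tau}V(R_\tau);\,\tau<\infty,\ R_\tau>a\big].
\]
Lemma \ref{L:liq} gives $a'h_{a'}(x)\leq B$. For $\beta\geq a'$, the strong Markov property gives $h_{a'}(x)v_\beta(a')\leq v_\beta(x)\leq B$. By \eqref{fine},
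\[
D(a_j,a_{j+1}]\leq\big(1+O(1/r)\big)B+e_j .
\]

\smallskip
\emph{Step 4: overshoots.} By the compensation formula and \eqref{crude},
\[
e_j\leq O(1)\iint\I_{\{y\leq a',\;y+z>a\}}\min\big\{r\alpha_j,\;r^{1-1/\kappa}(\alpha_j+z)\big\}\,\lambda F(dz)\,U_0(dy).
\]
The indicator vanishes unless $z>\alpha_jr^{-2\kappa-3}$, which forces $z>1$. For fixed $y$ and $z$, it also confines $\theta$ to an interval of length $z/\alpha_j$. The average of the integrand over $\theta\in[1,2]$ is thus at most
\[
2\min\big\{r\alpha_j,\;r^{1-1/\kappa}z\big\}\,\I_{\{\alpha_j<zr^{2\kappa+3}\}} .
\]
Sum this over $j$. The terms with $r\alpha_j\leq z$ are bounded by a geometric series with sum $O(z)$. At most $2\kappa+5$ other terms are nonzero. The sum is therefore $O(r^{1-1/\kappa}z)\I_{\{z>1\}}$. Since $\lambda\E[C;C>1]\leq4$ and $U_0$ has mass $2B$, some $\theta$ satisfies $\sum_je_j=O(Br^{1-1/\kappa})$.

\smallskip
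Steps 2--4 together give
\[
\frac{v(x)}{B}\leq\big(1+O(1/r)\big)\frac{\log(4+2\sqrt\Lambda)}{\log r}+O\big(r^{1-1/\kappa}\big).
\]
Choose $r$ with $r^{1-1/\kappa}=\log\Lambda/(\log\log\Lambda)^2$. Then $\log r\sim\frac{\kappa}{\kappa-1}\log\log\Lambda$, and the upper bound follows.
\qed

\subsection{Proof of Theorem \ref{T:slope}: the lower bound}
We use the model and notation of Example 2. The small gains and the large gains each contribute at most $2$ to $\lambda\E[C^2\wedge C]$. Together with \eqref{mutent}, this shows that \eqref{normal} holds. Put
\[
\Gamma:=\frac{\kappa\gamma}{2n},\qquad x:=\sqrt\Gamma .
\]
By \eqref{nsize}, $\Gamma$ is of order $\log\log\Lambda$. It suffices to prove that
\begin{equation}\label{goal}
v(x)\geq(1-o(1))\,n\Gamma\qquad\text{and}\qquad B(x)\leq\Gamma+O(1).
\end{equation}

\smallskip
\emph{Step 1: a good strategy.} The path $\xi(t):=a_i(1+e^{\kappa t})$ starts at $2a_i$ and reaches $\beta_i$ at time $s=\kappa^{-1}\log r$. Until then, $\dot\xi=\Psi(\xi)\leq\mu(\xi)$. Lemma \ref{L:track} with $d=1$ and $e^T=r$ gives
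\[
v_{\beta_i}(2a_i)\geq(r^{-1/\kappa}-r^{-1})\kappa ra_i-O(r^{\kappa+1})\geq\kappa a_i\big(\gamma-O(1)\big).
\]
Hence $\lambda_iv_{\beta_i}(2a_i)\geq(1-o(1))\Gamma$, uniformly in $i$.

Now pay nothing until the first large gain. If it has type $i$, reduce the surplus to $2a_i$ and then use the barrier at $\beta_i$. In the absence of large gains, the surplus is at least $x$ plus the compensated sum of the small gains, because $\mu_0\geq0$. By Kolmogorov's inequality, it is then ruined before time $t$ with probability at most $2t/x^2$. Writing $\bar\lambda:=\sum_{i=1}^n\lambda_i=o(1)$, we obtain
\[
v(x)\geq\sum_{i=1}^n\lambda_iv_{\beta_i}(2a_i)\int_0^\infty e^{-(1+\bar\lambda)t}\Big(1-\frac{2t}{x^2}\Big)^+dt\geq(1-o(1))\,n\Gamma .
\]

\smallskip
\emph{Step 2: all barriers.} If $\beta<a_1$, then \eqref{value} and \eqref{mutent} give $v_\beta(x)\leq x+2$. Otherwise let $i\leq n$ be the largest index with $a_i\leq\beta$.

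Fix a nondecreasing function $w$ with Lipschitz derivative, depending only on $\kappa$, such that
\[
w(t)=0\ \text{ on }[0,\tfrac12],\qquad w(t)=t+\kappa-2\ \text{ on }[1,2],\qquad w(t)=\kappa(t-1)^{1/\kappa}\ \text{ on }[2,\infty).
\]
It satisfies $\kappa(t-1)w'(t)\leq w(t)$ for $t\geq1$. Put $\Phi(y):=\gamma a_iw(y/a_i)$ for $y\leq\beta_i$. Then $\Phi(\beta_i)=\kappa ra_i$ and $\Phi'(\beta_i)=1$. Continue $\Phi$ with slope $1$ beyond $\beta_i$. We have $\Phi(x)=\Phi(0)=0$, and $\Phi'\geq1$ on $[a_i,\infty)$. For the barrier at $\beta$, formula \eqref{dynkin} therefore gives
\begin{equation}\label{barbound}
v_\beta(x)\leq\int_{(0,\beta]}(\cA-1)\Phi\,dU .
\end{equation}

On $(0,\beta]$ we have $\mu_0\Phi'\leq\Phi$. Indeed, the product vanishes below $a_i$. On $[a_i,\beta_i]$ the claim follows from the inequality for $w$. On $[\beta_i,\beta]$ we have $\mu_0\leq\kappa ra_i\leq\Phi$. The compensated small gains contribute at most $\sup\Phi''=O(\gamma/a_i)=O(1)$ to $\cA\Phi$. Writing $C^{(j)}$ for a gain of type $j$, we conclude that
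\[
(\cA-1)\Phi(y)\leq O(1)+\sum_{j=1}^n\lambda_j\E\big[\Phi(y+C^{(j)})-\Phi(y)\big],\qquad y\leq\beta .
\]
The sum is $O(\gamma)$ for every $y$, since $\Phi'=O(\gamma)$. For $y\leq a_1/r$ we can say more:
\begin{itemize}
\item the terms with $j<i$ vanish, because $y+C^{(j)}\leq a_i/2$;
\item the term $j=i$ is at most $\lambda_i\gamma(\kappa a_i+1+a_1/r)=\Gamma+O(1)$;
\item each term with $j>i$ is $O(1/n)$, because $\Phi(z)\leq z+\kappa ra_i$.
\end{itemize}
Finally, $\phi\leq2$ on $(0,a_1]$. So \eqref{balance} at the level $a_1/r=r^{\kappa+1}\geq\gamma^2$ gives
\[
U(a_1/r,\infty)\leq(x+2)/\gamma^2=o(1/\gamma).
\]
Inserting these estimates in \eqref{barbound}, we get $v_\beta(x)\leq\Gamma+O(1)$, uniformly in $\beta$. This proves \eqref{goal}, and the theorem follows from \eqref{nsize}.
\qed

\end{document}
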